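\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pmd}{P_{\mathrm{md}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Slot Thresholds Beyond the Quadratic Law\\
for Random Access on a Fixed OFDM Sub-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance-based receivers detect up to about $m^2$ active users on $m$ subcarriers.
We determine what happens below and beyond this load when users modulate fixed
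pilots with QPSK or square QAM data over static channels of bounded length.
Let $k=m^{\alpha+o(1)}$ users draw pilots at random from a pool of size
$r=m^{\beta+o(1)}$, where $\beta>\alpha>1$ and $\alpha$ is not an even integer.
As $m\to\infty$, with equal powers, random phases and any polynomial noise level
$\sigma^2$, a random FFT sub-channel has a sharp detection threshold at
$(2q)!\,\kappa_{2q}^{-2}(k/m+\sigma^2)^{2q}\log(r/k)$ slots. Here
$q=\lceil\alpha/2\rceil$ and $\kappa_{2q}$ is a cumulant of the constellation.
Thus the exponent of the delay jumps at $k=m^2,m^4,m^6,\dots$. We obtain the exact
limit of the optimal missed detection probability i) for FFT sub-channels under
fading, and ii) over all fixed pilot books, for equal powers and
$\sigma^2=O(k/m)$. An FFT-based cumulant detector approaches both limits.
\end{abstract}

\section{Introduction}

In compressive random access, a base station has to find $k$ active pilots in a
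pool of size $r$ from observations of dimension $m$. With many observations, $k$
may exceed $m$. The benchmark is the \emph{quadratic law} of Fengler,
Haghighatshoar, Jung and Caire \cite{Fengler}. With random pilots and enough
antennas, the sample covariance identifies
\begin{equation}\label{eq:quadratic}
k=O\big(m^2/\log^2(r/k)\big)
\end{equation}
users. This essentially exhausts the $m^2$ parameters of a covariance matrix.

Wunder, Flinth and Gro\ss{} \cite{WFG} obtain many observations from the data
itself. They split an FFT into sub-channels, and every user modulates one pilot
over $t$ slots. Their journal paper \cite{WFG2} shows that any constant overload
$k/m$ can be paid for with delay if the sub-channels are redrawn in every slot.
Its guarantee for fixed sub-channels loses a logarithm in the load. With a fresh
Gaussian matrix in each slot, Ramesh, Murthy and Tyagi \cite{RMT} found that the
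optimal number of slots has order $(k/m)^2\log r$. These results leave open how
many users a \emph{fixed} sub-channel can carry, at what delay, and whether other
pilots would do better.

We answer these questions for polynomial overloads. The assumptions, detailed in
Section~\ref{sec:model}, are a pilot pool and a noise level polynomial in $m$,
static channels of bounded length with random phases, and $k=m^{\alpha+o(1)}$ with
$\alpha>1$ not an even integer. Put
\begin{equation}\label{eq:tstar}
q=\Big\lceil\frac{\alpha}{2}\Big\rceil,\qquad
\lambda=\frac{1}{k/m+\sigma^2},\qquad
\chi_q=\frac{(2q)!}{\kappa_{2q}^2},\qquad
t^*=\chi_q\,\lambda^{-2q}\log\frac rk .
\end{equation}
With $t\sim\tau t^*$ slots on a random FFT sub-channel, almost all users whose
channel satisfies $\|h\|^{4q}>1/\tau$ can be detected. Every detector with at most
$2k$ outputs misses almost all users with $\|h\|^{4q}<1/\tau$
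(Theorem~\ref{thm:fft}). For equal powers and $\sigma^2=O(k/m)$ we also find the
optimum over all fixed pilot books, and none has a smaller threshold than the FFT
(Theorem~\ref{thm:all}).

It is known from array processing that cumulants of order $2q$ can identify of the
order of $m^{2q}$ non-Gaussian sources \cite{Chevalier,Pal}. In multi-reference
alignment, the first informative moment is known to set the sample complexity
\cite{BNR}. Our main contribution is a converse with the exact constant that holds
for every pilot book, also at high SNR. It has two ingredients. The first is a
Gaussian approximation of the received density in growing dimension. It builds on
the Fourier approach to the $\chi^2$-distance \cite{BCG} and on Ball's use of the
Brascamp--Lieb inequality \cite{Ball}, which was applied to smoothed Rademacher
sums in \cite{Zhilova}. The second is a splitting argument. In any large set of
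detected users, a small part can be imitated by reweighting the rest, so no
restricted isometry property is needed. We combine these with two standard
devices, a net of reference laws \cite{YB} and a R\'enyi change of measure
\cite{Arimoto}.

\emph{Notations.} Limits are taken as $m\to\infty$, and \emph{whp} means with
probability tending to one. A quantity is \emph{negligible} if it is $O(m^{-M})$
for every $M$. The constants $C,c>0$ do not depend on $m$ and may change from line
to line. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$
for $L^p$ norms of functions and random variables.

\section{System Model}\label{sec:model}

We use the proxy measurement model of \cite{WFG} for one sub-channel. The channel
length $s$ is fixed. A \emph{pilot book} is a family of matrices
$A_j\in\C^{m\times s}$, $j\in\Z_r$, with $\max_j\|A_j\|\le1+o(1)$. User $u\in[k]$
picks a uniform index $J_u\in\Z_r$ and has a channel impulse response
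$h_u\in\C^s$. With $x_u=A_{J_u}h_u$, the base station receives
\[
\textbf{Stage-1: }\ y_0=\sum_{u=1}^k x_u+z_0,\qquad
\textbf{Stage-2: }\ y_i=\sum_{u=1}^k d_{iu}x_u+z_i,\quad i=1,\dots,t,
\]
where $z_i\sim\mathcal{CN}(0,\sigma^2I_m)$. All indices, channels, symbols and
noise vectors are independent. The receiver knows the pilot book, the parameters
and the distributions, but none of the realizations.

The $h_u$ are copies of a fixed random vector $h$ whose law is invariant under
multiplication by a phase. We assume that $\E hh^H$ is diagonal with trace one and
that $\E e^{c\|h\|^2}<\infty$ for some $c>0$. Sparse channels with independent
Gaussian taps are an example. Note that $\max_u\|h_u\|\le\log m$ outside an event
of negligible probability.

The symbols are distributed as $(\xi+\imath\xi')/\sqrt2$. Here $\xi,\xi'$ are
independent copies of a fixed finite sum $\sum_l\varpi_l\epsilon_l$ of independent
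random signs, with $\varpi_l>0$ and $\sum_l\varpi_l^2=1$. This covers QPSK and
square QAM of size $16,64,256,\dots$. The cumulants of $\xi$ are
$\kappa_{2p}=\frac{4^p(4^p-1)B_{2p}}{2p}\sum_l\varpi_l^{2p}\neq0$, where the
$B_{2p}$ are the Bernoulli numbers.

Throughout the paper, the system scales as
\begin{equation}\label{eq:scaling}
k=m^{\alpha+o(1)},\quad r=m^{\beta+o(1)},\quad
m^{-C}\le\sigma^2\le m^{C},\quad t/t^*\to\tau\in(0,\infty),
\end{equation}
with $\beta>\alpha>1$ and $2q-2<\alpha<2q$. We abbreviate
$\Lambda=\log(r/k)$, which has order $\log m$.

An \emph{FFT sub-channel} is a set $\mathcal B\subset\Z_n$ of $m$ subcarriers,
where $n=rs$. Its pilot book is
$(A_j)_{b,l}=m^{-1/2}e^{-2\pi\imath b(js+l)/n}$ for $b\in\mathcal B$ and
$0\le l<s$. We call $\mathcal B$ \emph{admissible} if its elements are distinct
modulo $r$ and
\[
\mu:=\max_{l\in\Z_n\setminus\{0\}}
\Big|\frac1m\sum_{b\in\mathcal B}e^{2\pi\imath bl/n}\Big|\le m^{-1/2+o(1)}.
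\]
For such a sub-channel, direct computation gives
\begin{equation}\label{eq:adm}
\|A_j^HA_{j'}-\one_{j=j'}I_s\|\le s\mu,\qquad
\frac1r\sum_jA_j(\E hh^H)A_j^H=\frac1mI_m .
\end{equation}

Random sub-channels are admissible. Draw $m$ distinct residues modulo $r$ and lift
them independently and uniformly to $\Z_n$. If $s\nmid l$, the terms in the
definition of $\mu$ are independent and centered given the residues. If $s\mid l$,
they are a sample without replacement from a centered population. Hoeffding's
inequality therefore gives $\mu\le C\sqrt{\log(n)/m}$ with probability at least
$1-n^{-2}$. When $m\mid r$, grouping the residues at random and permuting the lifts
of each residue at random thus splits the whole FFT into admissible sub-channels
whp.

\section{Detection algorithm}\label{sec:alg}

Fix a threshold $\vartheta>0$ and a finite net $\mathcal N$ of the unit sphere of
$\C^s$. Let $\psi(z)=(\Re z)^{2q}+(\Im z)^{2q}$. For each pilot $j$ and each
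$g\in\mathcal N$, set $a=A_jg$ and form the correlations
\[
\zeta_i=\sqrt{2\lambda}\;a^Hy_i,\qquad i=1,\dots,t .
\]
Let $\widehat\kappa(j,g)$ be the sum of the cumulants of order $2q$ of the
empirical distributions of $(\Re\zeta_i)_i$ and of $(\Im\zeta_i)_i$. The score is
\[
S(j,g)=\frac{\widehat\kappa(j,g)}{2\kappa_{2q}\lambda^q}
-k\,\E\psi(a^Hx_1)-\one_{q=1}\,\sigma^2\|a\|^2 .
\]
The \emph{cumulant detector} outputs all $j$ with $\max_gS(j,g)>\vartheta$. If
there are more than $2k$ of them, it outputs nothing. The centering terms do not
depend on the observations, so the online cost is $t$ FFTs and $O(tr)$ further
operations. For $q=1$ this is an energy detector of the type used in \cite{WFG}.

\section{Performance analysis}

\subsection{Figures of merit}

A \emph{detector} is any rule, possibly randomized, that maps $y_0,\dots,y_t$ to a
list $\cL\subset\Z_r$ with $|\cL|\le2k$. The bound on the list size limits the false
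alarms. The missed detection probability per user is
\[
\Pmd=\P(J_1\notin\cL)=1-\tfrac1k\,\E\,\#\{u:J_u\in\cL\}.
\]
Our two main results hold under the assumptions of Section~\ref{sec:model}.

\begin{theorem}\label{thm:fft}
Suppose that $\P(\|h\|^{4q}=1/\tau)=0$. On admissible FFT sub-channels,
\[
\inf_{\text{detectors}}\Pmd\ \longrightarrow\ \P\big(\|h\|^{4q}<1/\tau\big).
\]
For suitable $\vartheta$ and $\mathcal N$, the cumulant detector comes arbitrarily
close to this limit and has $o(k)$ false alarms whp.
\end{theorem}

Under power control, $\|h\|=1$, the limit drops from one to zero at $t=t^*$. So the
load \eqref{eq:quadratic} can be exceeded by any power of $m$. Each time $k$ passes
$m^{2q}$, however, the cumulants of order $2q$ have too few entries to describe the
active set, and the delay is multiplied by a factor of order $\lambda^{-2}$. The
next result shows that pilot design cannot remove these jumps.

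\begin{theorem}\label{thm:all}
Suppose that $\|h\|=1$ and $\lambda\sigma^2\to\theta\in[0,1)$. Put
\[
f^*=\min\Big\{1,\ \frac{(\tau^{1/(2q)}-\theta)_+}{1-\theta}\Big\}.
\]
Every sequence of pilot books and detectors has $\liminf\Pmd\ge1-f^*$. The cumulant
detector comes arbitrarily close to this value on an admissible FFT sub-channel in
which some blocks $A_j$ are replaced by zero. If $\tau>1$, no block has to be
replaced.
\end{theorem}

\subsection{User detection analysis}

We use the following case of the matrix Bernstein inequality \cite{Tropp}. If the
$Z_u$ are independent centered Hermitian $m\times m$ matrices with
$\|Z_u\|\le a_0\le1$ and $\|\sum_u\E Z_u^2\|\le a_0$, then
\begin{equation}\label{eq:MB}
\P\Big(\Big\|\sum_uZ_u\Big\|>a_0^{1/3}\Big)\le2m\exp\big(-a_0^{-1/3}/4\big).
\end{equation}

Take an admissible sub-channel and $f\in(0,1]$. We keep the pilots in a set $\cJ$
of size $(f+o(1))r$ and replace the other blocks by zero. For $f=1$ we take
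$\cJ=\Z_r$. The set can be chosen so that whp
\begin{equation}\label{eq:cov}
\Big\|\lambda_f\Big(\sigma^2I+\sum_ux_ux_u^H\Big)-I\Big\|=o(1),
\qquad\lambda_f:=\frac1{fk/m+\sigma^2}.
\end{equation}
Indeed, keep each $j$ independently with probability $f$. By \eqref{eq:adm} and
\eqref{eq:MB} with $a_0=Cm/r$, some outcome has the stated size and satisfies
$\|m\E x_1x_1^H-fI\|=o(1)$. Then apply \eqref{eq:MB} to the centered versions of
$\frac mkx_ux_u^H\one_{\|h_u\|\le\log m}$, with $a_0=Cm\log^2(m)/k$. The effect of
the truncation is negligible.

We run the cumulant detector on $j\in\cJ$, with $\lambda_f$ in place of $\lambda$.

\begin{theorem}\label{thm:ach}
Suppose that $t\lambda_f^{2q}/(\chi_q\Lambda)\to\tau_f$. Let
$\vartheta>\tau_f^{-1/2}$ and $\varepsilon>0$, and let $\mathcal N$ be fine enough.
Then whp the list contains $o(k)$ unused pilots, and it contains $J_u$ for all but
$o(k)$ of the users with $J_u\in\cJ$ and $\|h_u\|^{2q}\ge\vartheta+\varepsilon$.
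\end{theorem}

\begin{proof}
\emph{Interference.} Let $S^\circ(j,g)$ be the score computed from the true
cumulants given all $(J_u,h_u)$. Cumulants add over independent summands, so
\[
S^\circ(j,g)=\sum_u\psi(a^Hx_u)-k\,\E\psi(a^Hx_1).
\]
The variables $\psi_u=\psi(a^Hx_u)\one_{J_u\ne j}$ are i.i.d., and
$0\le\psi_u\le(s\mu\|h_u\|)^{2q}$. For every fixed $p\ge2$, the
Marcinkiewicz--Zygmund inequality gives
\[
\Big\|\sum_u(\psi_u-\E\psi_u)\Big\|_p\le C_p\sqrt k\,\mu^{2q}
\le m^{\alpha/2-q+o(1)}.
\]
Since $\alpha<2q$, a large $p$ permits a union bound over all $(j,g)$. Also,
$k\,\E[\psi(a^Hx_1)\one_{J_1=j}]=O(k/r)$. Hence whp, uniformly in $(j,g)$,
\begin{equation}\label{eq:pop}
S^\circ(j,g)=\sum_{u:J_u=j}\psi(a^Hx_u)+o(1).
\end{equation}
This is $o(1)$ for an unused pilot. For a user as in the statement and $j=J_u$, we
have $a^Hx_u=g^Hh_u+o(1)$. Since $\psi\ge0$, a point $g$ close to $h_u/\|h_u\|$
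gives $S^\circ(j,g)\ge\vartheta+\varepsilon/2$.

\emph{Estimation.} Condition on users that satisfy \eqref{eq:cov}, \eqref{eq:pop}
and $\max_u\|h_u\|\le\log m$. The vector $(\Re\zeta_i,\Im\zeta_i)$ has covariance
$(1+o(1))I_2$. It is a Gaussian vector plus a sum of independent signs with
coefficients of size $O(\sqrt{\lambda_f}\log m)$. So it is uniformly subgaussian,
and its moments converge to those of $N(0,I_2)$ uniformly in $(j,g)$.

Let $T$ be a fixed polynomial on $\R^2$ with variance $v_T>0$ under $N(0,I_2)$.
Truncating at $|\zeta_i|\le\log m$ has negligible effect, and $t\ge m^c$.
Bernstein's inequality therefore gives, for fixed $x>0$,
\begin{equation}\label{eq:md}
\P\Big(\Big|\frac1t\sum_iT(\zeta_i)-\E T(\zeta_1)\Big|>x\sqrt{\Lambda/t}\Big)
\le\exp\Big(-(1-o(1))\frac{x^2\Lambda}{2v_T}\Big).
\end{equation}

For a law on $\R$, let $H_p$ be the mean of the Hermite polynomial $\mathrm{He}_p$.
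The cumulant generating function of the law is
$z^2/2+\log(1+\sum_{p\ge1}H_pz^p/p!)$. Its cumulant of order $2q$ is thus
$\one_{q=1}+H_{2q}+\Pi(H_1,\dots,H_{2q-1})$, where the polynomial $\Pi$ has no
constant or linear terms. In our case the true $H_p$ are $o(1)$. By \eqref{eq:md},
whp all empirical $H_p$ with $p<2q$ are within $O(\sqrt{\Lambda/t})$ of the true
ones, simultaneously for all $(j,g)$. On this event $\Omega$, the term $\Pi$
contributes $o(\sqrt{\Lambda/t})$ to the estimation error.

Now apply \eqref{eq:md} to
$T(\zeta)=\mathrm{He}_{2q}(\Re\zeta)+\mathrm{He}_{2q}(\Im\zeta)$, which has
$v_T=2\,(2q)!$. For fixed $x>0$ we get
\[
\P\big(\{|S(j,g)-S^\circ(j,g)|>x\}\cap\Omega\big)\le(k/r)^{\tau_fx^2-o(1)}.
\]
On $\Omega$, the expected number of unused pilots above the threshold is at most
$r(k/r)^{\tau_f\vartheta^2-o(1)}=o(k)$. In particular, whp the list size does not
exceed $2k$. Taking $x=\varepsilon/3$ shows that each user in the statement is
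missed with probability $o(1)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Concentration of the received density}

Let $\gamma$ be the standard Gaussian measure on $\R^{2m}$, and give $\C^{2m}$ the
density $\pi^{-2m}e^{-\|w\|^2}$. Norms of functions refer to these measures. We use
three classical facts.
\begin{itemize}
\item The Bargmann transform
$\mathfrak BL(w)=\int L(y)e^{w\cdot y-w\cdot w/2}\,d\gamma(y)$, with the bilinear
dot product, maps Hermite polynomials to monomials and preserves $L^2$ norms
\cite{Bargmann}.
\item On polynomials of bounded degree, all Gaussian $L^p$ norms with
$1\le p<\infty$ are equivalent, with constants independent of the dimension
(hypercontractivity, \cite{Janson}).
\item If the $P_u$ are orthogonal projections, $c_u>0$,
$\sum_uc_uP_u\preceq I$ and $w$ is standard Gaussian, then
$\E\prod_uf_u(P_uw)^{c_u}\le\prod_u(\E f_u(P_uw))^{c_u}$ for all $f_u\ge0$
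(geometric Brascamp--Lieb inequality, \cite{Ball,Barthe}).
\end{itemize}

Set $\delta=\lambda\log^4m$, so that $m^{-C}\le\delta\le m^{1-\alpha+o(1)}$. Consider
at most $k$ pairs of orthogonal vectors $v_u,v_u'\in\R^{2m}$ with
$\|v_u\|^2=\|v_u'\|^2=\ell_u\le2\delta$. Let $P_u$ project onto their span. Each
pair is rotated within its span by an independent uniform angle. Let
$\Gamma\succeq\eta I$ with $\eta=m^{-C}$, and define $E$ by
\[
\sum_u\ell_uP_u+\Gamma=I+E .
\]
Given the angles, let $L$ be the density with respect to $\gamma$ of
$\sum_u(\xi_uv_u+\xi_u'v_u')+N(0,\Gamma)$, where the $\xi_u,\xi_u'$ are independent
copies of $\xi$. Finally, put
\[
\phi_{u,p}(w)=\frac{\kappa_{2p}}{(2p)!}\big((w\cdot v_u)^{2p}+(w\cdot v_u')^{2p}\big),
\qquad\text{so that}\qquad\|\phi_{u,p}\|_2^2=\frac{2\ell_u^{2p}}{\chi_p},
\]
and let $e_N(x)=\sum_{l\le N}x^l/l!$.

\begin{theorem}\label{thm:clt}
\emph{(a)} If $E=0$, then $\E\log\|L\|_2^2\le Ck\delta^3\log^8m$.

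\emph{(b)} Let $\alpha>2$, $M\ge1$ and $\|E\|\le m^{-M-3}$. For every sufficiently
large constant $N$, whp over the angles,
\[
\|\mathfrak BL-e_N(K)\|_2\le m^{-M},\qquad\text{where}\quad
K=\sum_u\sum_{p=2}^N\phi_{u,p}.
\]
\end{theorem}

\begin{proof}
Let $\Theta(z)=e^{-z^2/2}\prod_l\cosh(\varpi_lz)$. Near zero,
$\log\Theta(z)=\sum_{p\ge2}\kappa_{2p}z^{2p}/(2p)!$. By independence,
\[
F(w):=\mathfrak BL(w)=e^{w\cdot Ew/2}\prod_u\Theta(w\cdot v_u)\,\Theta(w\cdot v_u').
\]
Treating $|x|\le1$ and $|x|>1$ separately, one finds
\[
|\cosh(x+\imath y)|^2=\cosh^2x-\sin^2y\le\exp\big(\tfrac32x^2-\tfrac25\sin^2y\big).
\]
For a uniform angle $\varphi$, the function $y\mapsto\E\sin^2(y\cos\varphi)$ is
continuous and positive for $y>0$. It behaves like $y^2/2$ at zero and tends to
$1/2$ at infinity, so it is at least $c\min\{y^2,1\}$. Hence, for $z\in\C^2$ and a
uniform rotation $O$ of $\R^2$,
\begin{equation}\label{eq:G}
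\Psi(z):=\E\big|\Theta((Oz)_1)\Theta((Oz)_2)\big|^2
\le\exp\Big(\tfrac12\|\Re z\|^2+\|\Im z\|^2-c\min\{\|\Im z\|^2,1\}\Big).
\end{equation}

(a) Average $|F|^2$ over the angles and apply the Brascamp--Lieb inequality on
$\C^{2m}=\R^{4m}$ with $c_u=\ell_u/(1-\eta)$. Indices with $\ell_u=0$ are dropped.
With $Z$ standard Gaussian in $\C^2$, we obtain
\[
\E\|L\|_2^2\le\prod_u\Big(\E\,\Psi(\sqrt{\ell_u}Z)^{1/c_u}\Big)^{c_u}.
\]
By \eqref{eq:G}, the integrand $\Psi(\sqrt{\ell_u}Z)^{1/c_u}e^{-\|Z\|^2}$ is at most
\[
\exp\big(-\tfrac12\|\Re Z\|^2-\eta\|\Im Z\|^2-c\min\{\|\Im Z\|^2,1/\delta\}\big).
\]
So the region $\|Z\|>\log m$ contributes a negligible amount. For
$\|Z\|\le\log m$, Taylor expansion gives
\[
\Psi(\sqrt{\ell_u}Z)^{1/c_u}=1+(1-\eta)\ell_u\Re T_4(Z)+O(\delta^2\log^8m),
\]
where $T_4$ is a homogeneous holomorphic quartic. By circular symmetry, $T_4$
integrates to zero over this ball. Thus
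$\log\E\|L\|_2^2\le C\delta^2\log^8(m)\sum_uc_u$, and Jensen's inequality gives (a).

(b) Put $R^2=m\log^2m$. Since $\alpha>2$, we have $\delta R^2\le m^{-c}$. Taking
traces shows $\sum_u\ell_u\le2m$, and therefore
\begin{equation}\label{eq:small}
\sum_u\sum_{p=2}^N\|\phi_{u,p}\|_2\le C\sum_u\ell_u^2\le m^{-c}.
\end{equation}

\emph{Outside the ball $\|w\|\le R$.} Write $w=x+\imath y$. By \eqref{eq:G},
\[
\E|F(w)|^2e^{-\|w\|^2}\le
\exp\Big(-\tfrac14\|x\|^2-y\cdot\Gamma y-c\sum_u\min\{\ell_u\|P_uy\|^2,1\}\Big).
\]
We have $y\cdot\Gamma y+\sum_u\ell_u\|P_uy\|^2\ge\|y\|^2/2$, and each term of this
sum is at most $2\delta\|y\|^2$. So the exponent is at most
\[
-\tfrac14\|x\|^2-\tfrac\eta2\|y\|^2-c\min\{\|y\|^2,1/\delta\}.
\]
The integral over $\|w\|>R$ is then at most $e^{-cR^2}(16/\eta)^{m}$, which is
negligible. By Markov's inequality, $\|F\one_{\|w\|>R}\|_2$ is negligible whp.

\emph{Inside the ball.} Here all arguments of $\Theta$ are $o(1)$. Hence
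$|F|^4\le2e^{C\Phi}$, where
\[
\Phi(w)=\sum_u\big(|w\cdot v_u|^4+|w\cdot v_u'|^4\big)\le4\delta\|w\|^4 .
\]
The seminorm $X=(\Phi/4\delta)^{1/4}$ is $1$-Lipschitz and at most $R$ on the ball.
With expectations over $w$, it follows that
$\Phi\le8\,\E\Phi+32\,\delta R^2(X-\E X)^2$ there. Moreover,
$\E\Phi=4\sum_u\ell_u^2=o(1)$. Gaussian concentration of $X$ now gives
$\|F\one_{\|w\|\le R}\|_4=O(1)$. Also, $\|e_N(K)\|_4=O(1)$ by \eqref{eq:small} and
hypercontractivity.

Let $\mathcal T$ be the part of the ball on which all $|w\cdot v_u|^2$ and
$|w\cdot v_u'|^2$ are at most $\delta\log^2m$. Its complement has negligible
measure. By the Cauchy--Schwarz inequality and the bounds above, $F$ and $e_N(K)$
have negligible $L^2$ norm outside $\mathcal T$. On $\mathcal T$,
\[
|K|\le C\delta R^2\log^2m\le m^{-c},\qquad
\log F=K+O\big(\|E\|R^2+k(\delta\log^2m)^{N+1}\big).
\]
For large $N$ this gives $|F-e_N(K)|\le m^{-M-1}$ on $\mathcal T$, which proves (b).
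\end{proof}

\subsection{Converse analysis}

The pilot book is now arbitrary. We work on the event $\max_u\|h_u\|\le\log m$. For
$G\subset[k]$ put $\Sigma_G=\sigma^2I+\sum_{u\in G}x_ux_u^H$. Start from $G=[k]$.
While some $u\in G$ has $x_u^H\Sigma_G^{-1}x_u>\delta$, remove the first such $u$.
Call the final set $\cG$, and define the \emph{leverages}
\[
\ell_u=x_u^H\Sigma_{\cG}^{-1}x_u\le\delta,\qquad u\in\cG .
\]
Each removal lowers the nonnegative quantity $\log\det(\Sigma_G/\sigma^2)$ by at
least $\delta$. With $x=k/(m\sigma^2)$, its initial value is at most
\[
m\log(1+2x\log^2m)\le2\log^2(m)\,k\lambda\,\big(1+\log(1+x)\big)=O(k\lambda\log^3m).
\]
Therefore
\begin{equation}\label{eq:peel}
|\cG|=k-O(k/\log m).
\end{equation}

Fix $\varepsilon\in(0,1/2)$, and call $u\in\cG$ \emph{weak} if
\[
\ell_u\le\ell_*:=\lambda\big((1-\varepsilon)/\tau\big)^{1/(2q)} .
\]

\begin{theorem}\label{thm:conv}
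For every sequence of pilot books and detectors and every $p_0>0$, whp fewer than
$p_0k$ weak users satisfy $J_u\in\cL$.
\end{theorem}

The proof compares the received signal with laws that do not involve the pilots of
a group $U$ of users. Put $\nu=\varepsilon/4$ and $\rho=(\log m)^{-1/2}$. Let
\[
D_{1+\nu}(P\|Q)=\frac1\nu\log\int\Big(\frac{dP}{dQ}\Big)^{1+\nu}dQ
\]
be the R\'enyi divergence. Let $\mathsf P_G$ be the law of
$\sum_{u\in G}d_{1u}x_u+z_1$ given the $x_u$.

\begin{lemma}\label{lem:split}
To disjoint sets $U,V\subset G\subset[k]$ and vectors $(x_u)_{u\notin U}$ one can
assign a family $\cQ$ of laws on $\C^m$, with $\log|\cQ|=O(m^{2q-2}\log m)$, such
that the following holds whp. Every set $W$ of at least $p_0k$ weak users has a
partition $W=U\cup V$ for which, with $G=\cG$,
\begin{equation}\label{eq:split}
|U|\ge\tfrac12\rho p_0k,\qquad
\min_{Q\in\cQ}D_{1+\nu}(\mathsf P_G\|Q)\le(1+3\nu)\,|U|\,\ell_*^{2q}/\chi_q .
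\end{equation}
\end{lemma}

\begin{proof}
\emph{Splitting.} Define weights $\omega_u=0$ on $U$, $\omega_u=1/(1-\rho)$ on $V$,
and $\omega_u=1$ on the rest of $G$. For vectors $\phi_u$ in a Hilbert space with
norm $|\cdot|$, set
\[
\Delta=\sum_{u\in G}(1-\omega_u)\phi_u
=\frac1{1-\rho}\sum_{u\in W}(\one_{u\in U}-\rho)\phi_u .
\]
Place each $u\in W$ in $U$ independently with probability $\rho$. Then
$\E|\Delta|^2=\frac\rho{1-\rho}\sum_{u\in W}|\phi_u|^2$. By Markov's inequality,
$|\Delta|^2\le(1+\rho)\E|\Delta|^2$ with probability at least $\rho/2$. Moreover,
$|U|=(1+o(1))\rho|W|$ outside an event of negligible probability. So with
probability at least $\rho/3$, the first part of \eqref{eq:split} holds and
\begin{equation}\label{eq:Delta}
|\Delta|^2\le(1+o(1))\,|U|\max_{u\in W}|\phi_u|^2 .
\end{equation}
This holds for every $W$, with a uniform $o(1)$.

\emph{Whitening.} We whiten with a matrix $\widehat\Sigma$, chosen below as a
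function of $\Sigma_\cG$, and identify $\C^m$ with $\R^{2m}$ through
$y\mapsto\sqrt2(\Re y,\Im y)$. Then $\mathsf P_\cG$ has a density $L$ as in
Theorem~\ref{thm:clt}. The vectors $v_u,v_u'$ list the real and imaginary parts of
$\widehat\Sigma^{-1/2}x_u$ and of $\imath\widehat\Sigma^{-1/2}x_u$, and $\Gamma$ is
the real form of $\sigma^2\widehat\Sigma^{-1}$. The uniform phases of the $h_u$
supply the rotations. They do not affect $\cG$, $\Sigma_\cG$ or the leverages.

\emph{The case $q=1$.} Take $\widehat\Sigma=\Sigma_\cG$, and let $\cQ$ consist of
the single law $Q=\mathcal{CN}(0,\sigma^2I+\sum_{u\in G}\omega_ux_ux_u^H)$. Use
$\phi_u=\Sigma_\cG^{-1/2}x_ux_u^H\Sigma_\cG^{-1/2}$ with the Frobenius norm, so that
$|\phi_u|=\ell_u$. After whitening, $Q=\mathcal{CN}(0,I-\Delta)$. By \eqref{eq:MB}
with $a_0=2\delta$, we can choose $U$ so that $\|\Delta\|=o(1)$ holds in addition to
\eqref{eq:Delta}.

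With $\nu'=2\nu/(1-\nu)<3\nu$, H\"older's inequality gives
\[
D_{1+\nu}(\mathsf P_\cG\|Q)\le\frac{1+\nu}{2\nu}\log\|L\|_2^2+D_{1+\nu'}(\gamma\|Q).
\]
Since $\|L\|_2\ge1$, Theorem~\ref{thm:clt}(a) and Markov's inequality show that whp
the first term is at most $k\lambda^{5/2}=o(\rho k\ell_*^2)$. In terms of the
eigenvalues $e_l$ of $\Delta$, the second term is
\[
\frac1{\nu'}\sum_l\log\frac{(1-e_l)^{1+\nu'}}{1-(1+\nu')e_l}
=\big(1+\nu'+o(1)\big)\frac{|\Delta|^2}2 .
\]
As $\chi_1=2$, this proves \eqref{eq:split}.

\emph{The case $q\ge2$.} Choose a large $M$ with $m^{-M/2}=o(\lambda^{2q})$, and
choose $N\ge q$ as in Theorem~\ref{thm:clt}(b). Obtain $\widehat\Sigma$ by rounding
the entries of $\Sigma_\cG$ to a grid of polynomially small mesh, fine enough that
$\|E\|\le m^{-M-3}$. It lies in a fixed set of $e^{O(m^2\log m)}$ positive definite
matrices. The rounding changes the leverages by a factor $1+o(1)$.

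For $2\le p<q$, let $\widehat K_p$ approximate $\sum_{u\in\cG}\phi_{u,p}$ in a fixed
$m^{-M}$-net of the $L^2$ unit ball of homogeneous polynomials of degree $2p$ with
real coefficients. This is possible by \eqref{eq:small}. These spaces have dimension
$O(m^{2q-2})$, so there are $e^{O(m^{2q-2}\log m)}$ choices. Put
\[
\phi_u=\sum_{p=q}^N\phi_{u,p},\qquad
\bar K=\sum_{p=2}^{q-1}\widehat K_p+\sum_{u\in G}\omega_u\phi_u,\qquad
\bar L=\mathfrak B^{-1}e_N(\bar K).
\]
Then $\bar L$ is a real polynomial with mean $e_N(\bar K(0))=1$. Let $Q$ be the law
whose density $L_Q$ with respect to $\gamma$, in the whitened coordinates, is
proportional to $\max\{\bar L,1/2\}$. The family $\cQ$ consists of these laws for
all choices of $\widehat\Sigma$ and the $\widehat K_p$. It has the required size.
It does not involve $(x_u)_{u\in U}$, because $\omega_u=0$ on $U$.

We have $\|\phi_u\|_2^2=(2+o(1))\ell_u^{2q}/\chi_q$. So \eqref{eq:Delta} provides a
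partition with
\begin{equation}\label{eq:Delta2}
\tfrac12\|\Delta\|_2^2\le(1+o(1))\,|U|\,\ell_*^{2q}/\chi_q .
\end{equation}
Let $L_0=\mathfrak B^{-1}e_N(K)$. Whp, $\|L-L_0\|_2\le m^{-M}$. By \eqref{eq:small},
both $K$ and $\bar K$ have norm at most $m^{-c}$. The difference
$e_N(K)-e_N(\bar K)$ is the product of $K-\bar K$ and a polynomial in $K,\bar K$
with constant term one. Hypercontractivity therefore gives
\[
\|L_0-\bar L\|_2\le(1+o(1))\|\Delta\|_2+O(m^{-M}),\qquad
\|L_0-1\|_2+\|\bar L-1\|_2\le m^{-c}.
\]
By hypercontractivity again, $L_0$ and $\bar L$ are $1+o(1)$ outside a set of
negligible measure. In particular, $\|L_Q-\bar L\|_4$ is negligible and
$L_Q\ge1/3$. By Chebyshev's inequality for $L-L_0$, both $L$ and $L_Q$ are $1+o(1)$
outside a set $\mathcal Y$ of measure $O(m^{-M})$.

The function $\Upsilon(x)=x^{1+\nu}-1-(1+\nu)(x-1)$ is at most $(x-1)^2$ for
$x\ge0$. It is asymptotic to $\nu(1+\nu)(x-1)^2/2$ as $x\to1$. Hence
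\[
\int\frac{L^{1+\nu}}{L_Q^{\nu}}\,d\gamma-1
=\int\Upsilon\Big(\frac L{L_Q}\Big)L_Q\,d\gamma
\le(1+o(1))\frac{\nu(1+\nu)}2\|L-L_Q\|_2^2+3\int_{\mathcal Y}(L-L_Q)^2\,d\gamma .
\]
The last integral is at most
$2m^{-2M}+2\|L_0-L_Q\|_4^2\,\gamma(\mathcal Y)^{1/2}=O(m^{-M/2})$. We conclude that
\[
D_{1+\nu}(\mathsf P_\cG\|Q)\le(1+\nu+o(1))\,\tfrac12\|\Delta\|_2^2+O(m^{-M/2}).
\]
Together with \eqref{eq:Delta2}, this proves \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix deterministic disjoint sets $U,V\subset G\subset[k]$. Let $\mathcal E(G,U,V)$ be
the event that $\max_u\|h_u\|\le\log m$, that \eqref{eq:split} holds, and that
$J_u\in\cL$ for all $u\in U$.

Condition on all channels, on $(J_u)_{u\notin U}$, on the symbols of the users
outside $G$, and on the randomness of the detector. Then $\cQ$ is fixed, and
$J_U=(J_u)_{u\in U}$ is still uniform. The list is a fixed function of $y_0$ and the
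$t$ vectors $\sum_{u\in G}d_{iu}x_u+z_i$. Given $J_U$, these observations have the
law $P=P_0\otimes\mathsf P_G^{\otimes t}$, where
$P_0=\mathcal{CN}(\sum_ux_u,\sigma^2I)$.

Let $Q_0=\mathcal{CN}(0,m^CI)$ with $C$ large. Then $dP_0/dQ_0\le e^{O(m\log m)}$.
Write $\widetilde Q=Q_0\otimes Q^{\otimes t}$. Whenever \eqref{eq:split} holds, some
$Q\in\cQ$ satisfies
\[
D_{1+\nu}(P\|\widetilde Q)\le(1+3\nu)(1-\varepsilon+o(1))|U|\Lambda+O(m\log m)
\le(1-\varepsilon/4)|U|\Lambda .
\]
Let $\mathcal A(J_U)$ be the set of observations whose list contains $J_u$ for all
$u\in U$. By H\"older's inequality,
\[
P(\mathcal A(J_U))\le\Big(e^{(1-\varepsilon/4)|U|\Lambda}
\sum_{Q\in\cQ}\widetilde Q(\mathcal A(J_U))\Big)^{\nu/(1+\nu)}.
\]
For each fixed $Q$, the average of $\widetilde Q(\mathcal A(J_U))$ over $J_U$ is at
most $(2k/r)^{|U|}$. Jensen's inequality now gives
\[
\P(\mathcal E(G,U,V))\le
\big(|\cQ|\,2^{|U|}e^{-\varepsilon|U|\Lambda/4}\big)^{\nu/(1+\nu)}
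\le e^{-ck\sqrt{\log m}} .
\]
Here we used $|U|\ge\rho p_0k/2$ and $\log|\cQ|=o(k)$, which holds because
$\alpha>2q-2$.

There are at most $4^k$ triples $(G,U,V)$, so whp none of these events occurs. If at
least $p_0k$ weak users were detected, Lemma~\ref{lem:split} applied to the set $W$
of these users would produce one of the events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fft}]
By \eqref{eq:adm} and \eqref{eq:cov} with $f=1$, whp $\cG=[k]$ and
$\ell_u=(1+o(1))\lambda\|h_u\|^2$ for all $u$. So every user with
$\|h_u\|^{4q}\le(1-2\varepsilon)/\tau$ is weak. Theorem~\ref{thm:conv} and
$\varepsilon\to0$ give $\liminf\Pmd\ge\P(\|h\|^{4q}<1/\tau)$ for every sequence of
detectors.

Theorem~\ref{thm:ach} with $f=1$ gives
$\limsup\Pmd\le\P(\|h\|^{2q}<\vartheta+\varepsilon)$ for the cumulant detector. Let
$\vartheta\downarrow\tau^{-1/2}$ and $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
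Let $W'$ be the set of users in $\cG$ that are not weak. We have
$\Sigma_\cG\succeq\Sigma_{W'}$ and $\|x_u\|^2\le1+o(1)$. Apply concavity of
$x\mapsto x/(x+\sigma^2)$ to the eigenvalues of $\sum_{u\in W'}x_ux_u^H$ to get
\[
|W'|\,\ell_*\le\sum_{u\in W'}x_u^H\Sigma_{W'}^{-1}x_u
\le(1+o(1))\frac{|W'|}{|W'|/m+\sigma^2}.
\]
So $W'$ is empty, or
\[
(1-\theta)|W'|/k+\theta\le\big(\tau/(1-\varepsilon)\big)^{1/(2q)}+o(1).
\]
By \eqref{eq:peel} and Theorem~\ref{thm:conv}, whp at most $|W'|+o(k)$ users are
detected. Letting $\varepsilon\to0$ proves the lower bound.

Conversely, every $0<f<f^*$ has $\tau_f=\tau/((1-\theta)f+\theta)^{2q}>1$. The same
holds for $f=1$ when $\tau>1$. Theorem~\ref{thm:ach} with
$\tau_f^{-1/2}<\vartheta<1$ then gives $\Pmd\to1-f$. For $f^*=0$ there is nothing to
prove.
\end{proof}

\section{Evaluations}

For QPSK, $\kappa_2=1$, $\kappa_4=-2$ and $\kappa_6=16$. When interference dominates
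the noise, \eqref{eq:tstar} takes the following values to leading order.
\begin{center}
\begin{tabular}{c|c|c}
load $k=m^{\alpha+o(1)}$ & cumulant order & threshold $t^*$\\ \hline
$1<\alpha<2$ & $2$ & $2\,(k/m)^2\log(r/k)$\\
$2<\alpha<4$ & $4$ & $6\,(k/m)^4\log(r/k)$\\
$4<\alpha<6$ & $6$ & $\frac{45}{16}\,(k/m)^6\log(r/k)$
\end{tabular}
\end{center}
The first row has the order found in \cite{RMT} for fresh Gaussian matrices. The
other rows are polynomially larger. A larger constellation multiplies $t^*$ by
$(\sum_l\varpi_l^{2q})^{-2}$. This factor is one in the first row, and it is
$(25/17)^2$ for 16-QAM in the second.

For $k_s$ independent Gaussian taps of equal variance, as in \cite{WFG},
Theorem~\ref{thm:fft} gives the optimal limit
\[
1-e^{-x}\sum_{l=0}^{k_s-1}\frac{x^l}{l!},\qquad x=k_s\,\tau^{-1/(2q)} .
\]
This decays like $\tau^{-k_s/(2q)}$. Multipath diversity thus improves the exponent
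of the missed detection probability, and each step up in load reduces it.

\section{Conclusion}

For polynomial overloads with $\alpha$ not an even integer, we determined the optimal
missed detection probability of a fixed OFDM sub-channel. With equal powers and
$\sigma^2=O(k/m)$, no fixed pilot book has a smaller threshold. The results are
asymptotic and concern activity detection, not data decoding. They assume static
channels of bounded length and users that send a symbol in every slot. They do not
cover hopping or silent slots, and the transition windows around $k=m^{2q}$ remain
open.

\end{document}
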